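\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amsthm,amssymb,algorithm}
\newtheorem{lm}{Lemma}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{df}{Definition}
\newtheorem{rmk}{Remark}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\G}{\mathcal{G}}

\begin{document}

\title{Robust Chinese Remainder Theorem for Multiple Integers: Polynomial-Time
Reconstruction Near the Optimal Exponent with Explicit Moduli}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The robust Chinese Remainder Theorem (CRT) for multiple integers recovers $N$
integers from unordered, erroneous residues modulo $\Gamma M_1,\dots,\Gamma M_L$,
where the $M_l$ are pairwise coprime. With $P=M_1\cdots M_L$, the polynomial-time
scheme of Xiao, Huang, Ye and Xiao has a dynamic range of order $\Gamma P^{1/N}$
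and tolerates errors below $\Gamma/(4N)$. A later search-based scheme tolerates
errors below $\Gamma/4$, with the same exponent for large $L$. In this paper we
construct explicit moduli, of bit length polynomial in $N$, $L$ and
$1/\varepsilon$, for which a deterministic algorithm attains the dynamic range
$\Gamma P^{(1-\varepsilon)/(\lfloor\log_2N\rfloor+1)}$. Its running time is
polynomial in all parameters, including $N$. Residues are counted with
multiplicity. The error bound $\delta$ may exceed $\Gamma$, and the mean
reconstruction error is at most $17\delta/\varepsilon$ for every input in the
range. If the true residues are more than $4\delta$ apart for each modulus, every
integer is recovered within $\delta$. For moduli of comparable size, the exponent
is optimal as $\varepsilon\to0$ and $L\to\infty$, even among algorithms of
unlimited running time.
\end{abstract}

\section{Introduction}

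A sampler working below the Nyquist rate sees each frequency of a signal only
modulo the sampling rate. The Chinese Remainder Theorem (CRT) can combine several
such samplers, but two obstacles arise. The samplers do not tell which residue
belongs to which frequency, and noise moves the residues. Let the moduli be
$m_l=\Gamma M_l$, $l=1,\dots,L$, with $M_1<\dots<M_L$ pairwise coprime, and put
$P=\prod_lM_l$. Earlier work falls into three groups.

i) \textbf{Generalized CRT (GCRT) for multiple integers}. Here the residues of
$N$ integers are exact but unordered, and $\Gamma=1$. A dynamic range of
$M_1\cdots M_{\lceil L/N\rceil}$ is guaranteed \cite{liao}, which is about
$P^{1/N}$ for many moduli of comparable size. Symmetric polynomials give a
polynomial-time algorithm \cite{xcg}. The largest range is known for $N=2$
\cite{two}.

ii) \textbf{Robust CRT (RCRT) for a single integer}. Errors below $\Gamma/4$ can
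be tolerated over the full range by a closed-form method \cite{wx}. The exact
trade-off between range and non-uniform error bounds is studied in \cite{gx}.

iii) \textbf{Robust CRT for multiple integers}. Two integers can be recovered from
errors below $\Gamma/8$ \cite{li}. Xiao, Huang, Ye and Xiao \cite{source} treated
general $N$, and their theorem is the starting point of this paper. For errors
below $\Gamma/(4N)$ they reduce the problem to GCRT. When the multiplicities of
the residues are known, their algorithm runs in polynomial time. For integers not
confined to a narrow band, its range is of order $\Gamma P^{1/N}$. Arbitrary
errors and statistical models were considered afterwards \cite{xx,stat}. The
strongest worst-case error tolerance we know for general $N$ is
\cite[Theorem~4]{xzx}. It allows errors below $\Gamma/4$ on the range
$\Gamma(M_1\cdots M_{\lceil L/N\rceil}-1)$, with reconstruction error below
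$3\Gamma/4$, by a search over assignments of residues to integers. For large $L$,
the exponent in both \cite{source} and \cite{xzx} is $1/N$.

Let $k=\lfloor\log_2N\rfloor+1$. The contributions of this paper are as follows.
\begin{itemize}
\item For an explicit family of moduli, we reach the range
$\Gamma P^{(1-\varepsilon)/k}$ in deterministic polynomial time
(Theorem~\ref{main}). The degree of the polynomial does not depend on $N$, $L$ or
$\varepsilon$. A classical construction shows that no algorithm can go beyond
$2k\Gamma P^{1/k+1/L}$ when $M_L\le2M_1$.
\item For the same moduli and range, we tolerate an error bound $\delta$ far above
$\Gamma$. The mean reconstruction error is at most $17\delta/\varepsilon$,
independently of $N$ and of how the residues collide. The maximal error is at most
$\delta$ if the true residues are more than $4\delta$ apart, or if the range is
reduced to $\Gamma P^{(1-\varepsilon)/N}$.
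\end{itemize}
There are two restrictions. As in the polynomial-time part of \cite{source},
residues are counted with multiplicity. Unlike \cite{source,xzx}, we choose the
moduli, and they have polynomially many bits. The result therefore concerns
complexity and does not yield practical sampling rates.

The proof lifts noisy residues to values of polynomials, on which the noise acts
as a constant and is removed by a finite difference. What remains is a list
recovery problem for an additive version of folded Reed--Solomon codes \cite{gr}.
We use the interpolation of Guruswami and Wang \cite{gw}, the Wronskian bound of
Guruswami and Kopparty \cite{gk}, and the entropic list-size bound of Brakensiek,
Chen, Dhar and Zhang \cite{bcdz}. The last paper asks whether its bounds can be
made algorithmic. We do this in the zero-error, low-rate case needed here.

Section II states the model. Section III selects the moduli and lifts the
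residues. Section IV proves the uniqueness results, and Section V recovers the
polynomials. The main theorem is in Section VI, and Section VII concludes.

\section{Background}

\noindent Sampling $x(t)=\sum_{i=1}^NA_ie^{2\pi\sqrt{-1}X_it}$ at rate $m_l$ and
taking an $m_l$-point Discrete Fourier Transform produces peaks at the residues
$\langle X_i\rangle_{m_l}$. Following \cite{source}, we model noise as a bounded
displacement of the peaks. The unknowns are integers $X_1,\dots,X_N\in[0,K)$, not
necessarily distinct, with $N\ge2$. For each $l$ we receive a list
$z_{l1},\dots,z_{lN}$ such that
\begin{equation}\label{model}
z_{l,\sigma_l(i)}=\langle X_i+e_{il}\rangle_{m_l},\qquad e_{il}\in\Z,\quad
|e_{il}|\le\delta .
\end{equation}
The permutations $\sigma_l$ and the errors $e_{il}$ are unknown and arbitrary. The
integer $\delta\ge0$ is known. We call $(l,\sigma_l(i))$ the \emph{observation of
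$X_i$} at $l$, and write $d_m(x,y)=\min_{q\in\Z}|x-y-qm|$.

Two questions are addressed below.
\begin{itemize}
\item[(1)] How large can $K$ be if reconstruction must take polynomial time?
\item[(2)] On such a range, how small can the reconstruction error be kept?
\end{itemize}

We use the standard facts that rational linear systems and linear programs can be
solved in deterministic polynomial time \cite{sch}. Entropy $H$ is measured in
bits. Table I collects the notation.

\begin{table}[h]
\centering
\caption{List of Notations}
\begin{tabular}{ll}
\hline
Notation & Explanation\\
\hline
$N$, $L$ & Numbers of integers and of moduli\\
$m_l=\Gamma M_l$, $P$ & The moduli, and the product of the $M_l$\\
$K$, $\delta$ & Dynamic range and error bound\\
$k$ & $\lfloor\log_2N\rfloor+1$, so that $2\le k\le N<2^k$\\
$I_l$, $J_l$ & The $l$-th block of $s$ nodes, and that block without its last node\\
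$D$, $\theta$ & Degree bound and rate of the polynomials\\
$\tau$ & The point at which a polynomial returns its integer\\
$\nabla f(t)$ & $f(t+1)-f(t)$\\
\hline
\end{tabular}
\end{table}

\section{Modulus Selection and Lifting}

\subsection{Modulus Selection}

\begin{df}\label{moduli}
Let $N\ge2$, $L\ge1$, $\Gamma\ge1$ and $1/\varepsilon\ge2$ be integers. Put
\[
s=20N/\varepsilon,\qquad u=sL,\qquad C=u!,
\]
and take any integer $T\ge T_0=(2^{Nu}uC)^{Nu+1}$. Define
\[
n_a=C(T^2+a)+1\quad(1\le a\le u),\qquad I_l=\{(l-1)s+1,\dots,ls\},\qquad
M_l=\prod_{a\in I_l}n_a .
\]
\end{df}

For $T=T_0$, each $M_l$ has $O(sNu^2(N+\log u))$ bits. From now on, polynomial
time means polynomial in $N$, $L$, $1/\varepsilon$, $\log T$ and $\log\Gamma$. Put
\begin{equation}\label{param}
\theta=\frac{1-\varepsilon/2}{k},\qquad D=\lfloor\theta L(s-4N)\rfloor,\qquad
\tau=-T^2-\frac1C .
\end{equation}
Then $\theta<1/k\le1/2$, $D<u/2$ and $n_a=C(a-\tau)$.

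\begin{lm}\label{size}
The $M_l$ are pairwise coprime, $M_L\le2M_1$, and
$P^{(1-\varepsilon)/k}\le T^{2D}$.
\end{lm}
\begin{proof}
Coprimality follows as for G\"odel's $\beta$-function. A prime dividing $n_a$ and
$n_b$, $a\ne b$, divides $C(a-b)$ and hence $C$. This contradicts
$n_a\equiv1\pmod C$. Next, $M_L/M_1\le(1+u/T^2)^s\le2$.

Since $2C\le T^{\varepsilon/2}$, we have $n_a\le2CT^2\le T^{2(1+\varepsilon/4)}$.
Thus $P^{(1-\varepsilon)/k}\le T^{2u(1-3\varepsilon/4)/k}$. Finally,
$4N/s=\varepsilon/5$ and $k/u\le\varepsilon/20$, so
\[
D\ge\frac uk\Bigl(1-\frac\varepsilon2-\frac{4N}s-\frac ku\Bigr)
\ge\frac uk\Bigl(1-\frac{3\varepsilon}4\Bigr).\qedhere
\]
\end{proof}

\subsection{From Residues to Polynomials}

We now replace each residue by a vector of rational numbers, without knowing which
integer it belongs to. The tool is the LLL algorithm \cite{lll}. For a rational
lattice of rank $n+1$, it finds in polynomial time a basis $b_1,\dots,b_{n+1}$
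whose Gram--Schmidt vectors satisfy $\|b_i\|\le2^{n/2}\|b_j^*\|$ for $i\le j$.
Lattices with a coordinate for each candidate residue appear in \cite{bn}. The use
of reduction to preserve all small integer relations at once is in the spirit of
\cite{ft}.

\begin{thm}\label{lift}
For the moduli of Definition~\ref{moduli}, suppose that
$0\le X_i\le\Gamma T^{2D}$ and $\delta\le\Gamma T$. From the lists \eqref{model}
one can compute in polynomial time vectors $y_{lj}\in\Q^{I_l}$ with the following
property. For each $i$ there is $f_i\in\Q[t]$ of degree at most $D$ such that
\begin{equation}\label{lifted}
f_i(\tau)=X_i,\qquad y_{l,\sigma_l(i)}(a)=f_i(a)+e_{il}
\quad\text{for all $l$ and all }a\in I_l .
\end{equation}
\end{thm}
\begin{proof}
For $A\subset\{1,\dots,u\}$ with $|A|=D+1$ and $a\in A$, put
$c_a=C/\prod_{b\in A\setminus\{a\}}(a-b)$. The denominator divides
$(a-1)!(u-a)!$, so $c_a$ is an integer. Also $|c_a|\le C$ and
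$|c_a|/n_a\le T^{-2}$. Since $n_a=C(a-\tau)$, Lagrange's formula reads
\begin{equation}\label{lagrange}
\sum_{a\in A}\frac{c_af(a)}{n_a}=-\frac{f(\tau)}{\prod_{a\in A}(\tau-a)}
\qquad(\deg f\le D).
\end{equation}

Let $l(a)$ be the index of the block containing $a$, and let $n=Nu$. Define
$\alpha\in\Q^n$ by $\alpha_{aj}=z_{l(a),j}/(\Gamma n_a)$, and consider the lattice
\[
\mathcal L=\{(w,\;T(\alpha\cdot w-q)):w\in\Z^n,\ q\in\Z\}.
\]
Fix $i$ and $A$. Let $w$ have the entry $c_a$ in position $(a,\sigma_{l(a)}(i))$
for $a\in A$, and zeros elsewhere. Since $\Gamma n_a$ divides $m_{l(a)}$, the
number $\alpha\cdot w$ is congruent modulo $1$ to
\begin{equation}\label{xi}
\xi=\frac1\Gamma\sum_{a\in A}\frac{c_a(X_i+e_{i,l(a)})}{n_a}.
\end{equation}
Applying \eqref{lagrange} to the constant $X_i$ gives
$|\xi|\le T^{-2}+(D+1)/T\le u/T$. Hence $(w,T\xi)$ is a vector of $\mathcal L$ of
norm at most $uC$.

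Compute a reduced basis of $\mathcal L$, and let $r$ be the largest index with
$\|b_r^*\|\le uC$. A lattice vector whose last nonzero coefficient has index $j$
has norm at least $\|b_j^*\|$. So $r$ exists, and every lattice vector of norm at
most $uC$ lies in the span of $b_1,\dots,b_r$. These $r$ vectors have norm at most
$B=2^{n/2}uC$.

Their projections to the first $n$ coordinates are linearly independent.
Otherwise, Cramer's rule and Hadamard's inequality give a nontrivial integer
relation among the projections with coefficients of size at most $B^n$. The same
combination of $b_1,\dots,b_r$ is a nonzero lattice vector with $w=0$, so its norm
is at least $T$. But its norm is also at most $(n+1)B^{n+1}<T_0$.

We can therefore compute $\beta\in\Q^n$ such that $\beta\cdot w=\xi$ for every
vector $(w,T\xi)$ in the span of $b_1,\dots,b_r$. Put
$y_{lj}(a)=\Gamma n_a\beta_{aj}$ for $a\in I_l$. By \eqref{xi}, for every $i$ and
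$A$,
\[
\sum_{a\in A}\frac{c_a(v_a-X_i)}{n_a}=0,\qquad\text{where }
v_a=y_{l(a),\sigma_{l(a)}(i)}(a)-e_{i,l(a)} .
\]
By \eqref{lagrange}, the polynomial of degree at most $D$ interpolating the $v_a$
on $A$ takes the value $X_i$ at $\tau$. Fix $D$ nodes of $A$ and let the remaining
node vary. The resulting polynomials agree at these $D$ nodes and at $\tau$, so
they are all equal. This common polynomial is $f_i$.
\end{proof}

\section{Subspace Designs and Uniqueness}

\noindent This section concerns an abstract vector space with $L$ distinguished
subspaces. It will be applied to spaces of polynomials in Section V.

\begin{df}[cf.\ \cite{gk}]
Let $0<\rho<1$. A finite-dimensional vector space $U$ with subspaces
$Z_1,\dots,Z_L$ is a \emph{$\rho$-design} if
\[
\frac1L\sum_{l=1}^L\dim(V\cap Z_l)\le\rho\dim V
\quad\text{for every subspace }V\subset U .
\]
A quotient of $U$ is always equipped with the images of the $Z_l$.
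\end{df}

\subsection{Entropy Bound}

The next lemma is a form of the discrete Brascamp--Lieb inequality \cite{cdksy},
which was applied to subspace designs in \cite{bcdz}. We include the known
argument because we need it over both $\Q$ and finite fields.

\begin{lm}\label{bl}
For a finitely supported random vector $Y$ in a $\rho$-design,
\begin{equation}\label{entropy}
\frac1L\sum_lH(Y\mid Y\bmod Z_l)\le\rho H(Y).
\end{equation}
In particular, a finite set that meets at most $N$ cosets of each $Z_l$ has at
most $N^{1/(1-\rho)}$ elements.
\end{lm}
\begin{proof}
We show by induction on $\dim U$ that $\sum_lp_lH(Y\mid Y\bmod Z_l)\le H(Y)$
whenever $p_l\ge0$ and $\sum_lp_l\dim(V\cap Z_l)\le\dim V$ for all $V$. Discard
the indices with $Z_l=0$. There are finitely many distinct constraints, and they
force $p_l\le1$. So it suffices to treat a vertex $p$ of a polytope.

If no proper nonzero $V$ gives equality, the vertex has at most one nonzero
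coordinate, and the claim is clear. If such a $V$ gives equality, the hypothesis
holds for both $V$ and $U/V$. Put $\bar Y=Y\bmod V$. The chain rule gives
\[
H(Y\mid Y\bmod Z_l)\le H(\bar Y\mid Y\bmod(V+Z_l))+H(Y\mid\bar Y,\ Y\bmod Z_l).
\]
Multiply by $p_l$ and sum. Induction in $U/V$ and in each coset of $V$ bounds the
result by $H(\bar Y)+H(Y\mid\bar Y)=H(Y)$.

Taking $p_l=1/(\rho L)$ proves \eqref{entropy}. For $Y$ uniform on the given set,
\eqref{entropy} yields $H(Y)-\log_2N\le\rho H(Y)$.
\end{proof}

\subsection{Uniqueness}

Entropy alone leads to the exponent $1/(\log_2N+1)$. To obtain the integer part,
we pass to characteristic two. The proof of the following lemma is Kempf's
minimum-norm argument \cite{kempf}, as used for tensor products by Totaro
\cite{totaro}.

\begin{lm}\label{tensor}
Let $U$ be a $\rho$-design over $\F_2$, and let $j\ge1$. If a nonzero
$\omega\in U^{\otimes j}$ maps to zero in $(U/Z_l)^{\otimes j}$ for every $l$,
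then $j\rho\ge1$.
\end{lm}
\begin{proof}
A \emph{weighting} $h$ consists of a basis of each of the $j$ factors and a real
weight for each basis vector. It is \emph{feasible} if every basis tensor
occurring in $\omega$ has total weight at least $1$. Let $V_{a,t}$ be the span of
the basis vectors of weight at least $t$ in factor $a$. Feasibility says that
\[
\omega\in\sum_{t_1+\dots+t_j\ge1}V_{1,t_1}\otimes\dots\otimes V_{j,t_j},
\]
so it depends only on these filtrations. The same holds for the Euclidean norm
$\|h\|$ of the vector of weights.

There are finitely many bases, so some feasible $h$ has minimum norm. It is
nonzero, and it is nonnegative because negative weights can be replaced by zero.
For $\eta>0$ the weighting $(1+\eta)h-\eta/j$ is feasible. Differentiating its
squared norm at $\eta=0$ gives $\|h\|_1\le j\|h\|^2$.

Fix $l$. In each factor, choose a basis that is adapted to the filtration and
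contains a basis of $Z_l$. Let $\chi$ give weight $1$ to the basis vectors in
$Z_l$ and weight $0$ to the others. By hypothesis $\chi$ is feasible, and hence so
is the segment from $h$ to $\chi$. Minimality gives
\[
\|h\|^2\le h\cdot\chi=\sum_{a=1}^j\int_0^\infty\dim(V_{a,t}\cap Z_l)\,dt .
\]
Averaging over $l$ yields $\|h\|^2\le\rho\|h\|_1\le j\rho\|h\|^2$.
\end{proof}

\begin{thm}\label{unique}
Let $U$ be a $\rho$-design over $\Q$, with $\rho<1/k$ rational, and let
$S\subset U$ be finite. Let $\mathcal N$ be the space of functions
$\lambda:S\to\Q$ whose sum over every coset of every $Z_l$ is zero. Then
$\mathcal N=0$ if $|S|<2^{k+1}$, and $\dim\mathcal N\le1$ if $|S|<3\cdot2^k$.
\end{thm}
\begin{proof}
We first find a lattice whose reduction modulo $2$ is a $\rho$-design, following
the idea of Langton's semistable reduction \cite{langton}. Fix a full lattice
$\Lambda_0\supset S$ in $U$. For lattices $\Lambda\supset\Lambda_0$ whose index is
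a power of $2$, put
\[
\varphi(\Lambda)=\frac1L\sum_l\log_2[\Lambda\cap Z_l:\Lambda_0\cap Z_l]
-\rho\log_2[\Lambda:\Lambda_0].
\]
Let $Y$ be uniform on the points of $\Lambda$ in a fixed half-open fundamental
parallelepiped of $\Lambda_0$, so that $H(Y)=\log_2[\Lambda:\Lambda_0]$. Let
$\pi_l$ be the projection to $U/Z_l$. The image of the parallelepiped is bounded,
so $\pi_lY$ takes at most $c\,[\pi_l\Lambda:\pi_l\Lambda_0]$ values, with $c$
independent of $\Lambda$. Therefore
\[
H(Y\mid\pi_lY)\ge\log_2[\Lambda\cap Z_l:\Lambda_0\cap Z_l]-\log_2c,
\]
and Lemma~\ref{bl} gives $\varphi\le\log_2c$. The values of $\varphi$ have bounded
denominators, so some $\Lambda$ maximizes it.

Put $\bar U=\Lambda/2\Lambda$, and let $\bar Z_l$ be the image of
$\Lambda\cap Z_l$. For a subspace $V\subset\bar U$, the lattice
$\Lambda'=\{v/2:v\in\Lambda,\ v\bmod2\Lambda\in V\}$ satisfies
\[
0\ge\varphi(\Lambda')-\varphi(\Lambda)
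=\frac1L\sum_l\dim(V\cap\bar Z_l)-\rho\dim V .
\]
Thus $\bar U$ is a $\rho$-design over $\F_2$.

Next we reduce $\mathcal N$ modulo $2$. Let $x_1,\dots,x_r$ be the coordinates in
a basis of $\Lambda$, and let $\mathcal A\subset\Z^S$ be the ring of restrictions
to $S$ of polynomials in $\Z[x_1,\dots,x_r]$. By interpolation over $\Q$, it is a
free abelian group of rank $|S|$. Regard $\lambda\in\mathcal N$ as the functional
$f\mapsto\sum_{x\in S}\lambda(x)f(x)$. Those $\lambda$ that are integral on
$\mathcal A$ form a direct summand of $\mathrm{Hom}(\mathcal A,\Z)$. Their
reductions therefore form a space $\bar{\mathcal N}$ of functionals on
$\mathcal A/2\mathcal A$ with $\dim\bar{\mathcal N}=\dim\mathcal N$.

The algebra $\mathcal A/2\mathcal A$ is a quotient of $\F_2[x_1,\dots,x_r]$. Its
standard monomials for a fixed term order form a basis of size $|S|$ that is
closed under taking divisors. Each monomial is uniquely a product of distinct
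factors of the form $x_i^{2^e}$. Call it \emph{long} if it has more than $k$ such
factors. One long standard monomial forces $|S|\ge2^{k+1}$. If there are two, then
there are two with exactly $k+1$ factors. These share at most $2^k$ subproducts,
so $|S|\ge2\cdot2^{k+1}-2^k=3\cdot2^k$.

Hence, if either assertion fails, some nonzero $\bar\lambda\in\bar{\mathcal N}$
vanishes on all long standard monomials. It is then nonzero on a monomial
$\prod_{a=1}^jx_{i_a}^{2^{e_a}}$ with $j\le k$. Here $j\ge1$, because
$\bar\lambda(1)=0$. Squaring is additive in characteristic two, so
\[
\omega(\xi_1,\dots,\xi_j)=\bar\lambda\bigl(\xi_1^{2^{e_1}}\cdots\xi_j^{2^{e_j}}\bigr)
\]
is a nonzero multilinear form on the dual of $\bar U$, that is, a nonzero element
of $\bar U^{\otimes j}$.

Suppose that all the $\xi_a$ vanish on $\bar Z_l$. They lift to integral forms
vanishing on $Z_l$, since $\Lambda\cap Z_l$ is a direct summand of $\Lambda$. The
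lifted product is constant on the cosets of $Z_l$, so it is annihilated by
$\mathcal N$. Thus $\omega$ maps to zero in $(\bar U/\bar Z_l)^{\otimes j}$ for
every $l$. Lemma~\ref{tensor} gives $k\rho\ge1$, a contradiction.
\end{proof}

\section{Reconstruction Scheme for Polynomials}

\noindent In this section $\F$ is $\Q$ or a prime field $\F_p$ with $p>u$. An
\emph{operator of order at most $b$} is a map
\[
(Ef)(t)=\sum_{j=0}^bA_j(t)f(t+j),
\]
where the coefficients $A_j\in\F[t]$ are not all zero. The following lemma is the
folded Wronskian argument of \cite{gk} for the shift $t\mapsto t+1$.

\begin{lm}\label{wronskian}
Let $V$ be a space of dimension $v\ge1$ of polynomials of degree at most $d\le u$.
\begin{enumerate}
\item If an operator of order at most $b$ annihilates $V$, then $v\le b$.
\item If $J'_1,\dots,J'_L\subset\{1,\dots,u\}$ are disjoint intervals of $w\ge v$
integers each, then
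\[
\sum_l\dim\{f\in V:f|_{J'_l}=0\}\le\frac{vd}{w-v+1}.
\]
\end{enumerate}
\end{lm}
\begin{proof}
Take a monic basis $f_1,\dots,f_v$ with distinct degrees $d_i$, and put
$W(t)=\det(f_i(t+j))=\det(\nabla^jf_i)$, where $0\le j<v$. The coefficient of
$t^{\sum d_i-v(v-1)/2}$ in $W$ is the Vandermonde determinant of the $d_i$, which
is nonzero in $\F$. So $W\ne0$ and $\deg W\le vd$.

An annihilating operator with $b<v$ would make the columns dependent over $\F(t)$,
which proves 1). If $c$ independent elements of $V$ vanish on $J'_l$, a change of
basis shows that $W$ vanishes to order at least $c$ at each of the first $w-v+1$
points of $J'_l$. Counting zeros proves 2).
\end{proof}

Let $J_l$ be $I_l$ without its last node. Given sets
$\mathcal S_l\subset\F^{J_l}$ of at most $N$ vectors each, define
\[
\G=\{g\in\F[t]:\deg g\le D,\ g|_{J_l}\in\mathcal S_l\text{ for all }l\}.
\]
The next lemma is the interpolation step of \cite{gw}.

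\begin{lm}\label{space}
One can compute in polynomial time a space $U\supset\G$ of polynomials of degree
at most $D$, with $\dim U\le2N$. With $Z_l=\{f\in U:f|_{J_l}=0\}$, it is a
$\theta$-design. Moreover, $|\G|<3\cdot2^k$.
\end{lm}
\begin{proof}
Put $w=s-1-2N$, so that $D<Lw/2$. We seek an operator $E$ of order at most $2N$,
with coefficients of degree less than $Lw-D$, such that $\sum_jA_j(a)y(a+j)=0$ for
every $l$, every $y\in\mathcal S_l$ and each of the first $w$ points $a$ of $J_l$.
There are at most $NLw$ homogeneous equations in $(2N+1)(Lw-D)>NLw$ unknowns, so
$E$ exists. For $g\in\G$, the polynomial $Eg$ has $Lw$ zeros and degree less than
$Lw$, so it is zero.

Let $U$ be the kernel of $E$ on polynomials of degree at most $D$.
Lemma~\ref{wronskian} gives $\dim U\le2N$. It also gives the design property,
since $D/(s-2N)\le\theta L$.

By Lemma~\ref{bl}, $|\G|\le N^{1/(1-\theta)}<N^{k/(k-1)}$. For $k=2$ the last
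number is at most $9<12$. For $k\ge3$ it is less than
$2^{k+1+1/(k-1)}<3\cdot2^k$.
\end{proof}

A polynomial in $U$ is determined by its values on $O(\log N)$ suitable blocks.
Guessing these values, as in \cite{krsw}, takes quasi-polynomial time in $N$. We
avoid this cost by passing through quotients of $U$ that are themselves designs.
Lemma~\ref{bl} then bounds the number of partial solutions at every stage. Keeping
only partial solutions that agree with each list is a familiar device in join
algorithms \cite{nprr}.

\begin{thm}\label{list}
Over $\Q$, the set $\G$ can be computed in deterministic time polynomial in $u$
and the bit length of the sets $\mathcal S_l$.
\end{thm}
\begin{proof}
We first work over $\F_p$, with $U$ as in Lemma~\ref{space}. Call a subspace
$V\subset U$ \emph{good} if $U/V$ is a $\frac34$-design. Call a coset of $V$ in
$U$ \emph{consistent} if, for each $l$, it contains a polynomial whose restriction
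to $J_l$ lies in $\mathcal S_l$. Consistency is tested by at most $NL$ linear
systems. By Lemma~\ref{bl}, a good subspace has at most $N^4$ consistent cosets.

We need two facts about good subspaces. First, let $E$ have order at most $2N-1$
and coefficients of degree at most $\lfloor D/2\rfloor$. Then $U\cap\ker E$ is
good. Indeed, the quotient is isomorphic to $E(U)$, which has dimension at most
$2N$ and consists of polynomials of degree at most $3D/2$. The elements of
$E(Z_l)$ vanish on the first $s-2N$ points of $J_l$. Lemma~\ref{wronskian} now
applies, and $(3D/2)/(s-4N+1)\le3L/4$.

Second, if $V$ and $V'$ are good, so is $V\cap V'$. Let $W$ be a subspace of
$U/(V\cap V')$, and let $W_1$ be its image in $U/V$. The kernel of $W\to W_1$ maps
injectively to $U/V'$, with image $W_2$. Then $\dim W=\dim W_1+\dim W_2$. Writing
$Z_l$ also for its images, we have
$\dim(W\cap Z_l)\le\dim(W_1\cap Z_l)+\dim(W_2\cap Z_l)$. Averaging over $l$ proves
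the claim.

The algorithm maintains a good subspace $V$ and a family of consistent cosets of
$V$ that covers $\G$. It starts with $V=U$. Suppose that $v=\dim V\ge1$. Applying
the $\theta$-design property twice, we find $l_1,l_2$ such that
\[
V_0=V\cap Z_{l_1}\cap Z_{l_2}\quad\text{satisfies}\quad\dim V_0\le\theta^2v<v/4 .
\]
Compute an operator $E$ of order at most $v-1$, with coefficients of degree at
most $\lfloor D/2\rfloor$, that annihilates $V_0$. It exists because the numbers
of equations and unknowns satisfy
\[
(D+\lfloor D/2\rfloor+1)\dim V_0<(\lfloor D/2\rfloor+1)v .
\]
The space $V^+=V\cap\ker E$ is good and contains $V_0$. By Lemma~\ref{wronskian},
its dimension is less than $v$.

For each retained coset of $V$ and each pair
$(y,y')\in\mathcal S_{l_1}\times\mathcal S_{l_2}$, consider the polynomials in
that coset with restrictions $y$ and $y'$. They form the empty set or a coset of
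$V_0$, so they determine at most one coset of $V^+$. The resulting cosets number
at most $N^6$ and cover $\G$. Delete duplicates and inconsistent cosets, and
replace $V$ by $V^+$. After at most $2N$ rounds we have $V=0$, and the retained
cosets are exactly the elements of $\G$.

Now let the data be rational. Choose the least prime $p>u$ that divides no
denominator in the data and keeps the vectors of each $\mathcal S_l$ distinct.
Only polynomially many primes are excluded, so $p$ is polynomially bounded. By
interpolation at $D+1$ nodes, every $g\in\G$ has denominators prime to $p$, and it
reduces to a solution modulo $p$. Each solution modulo $p$ selects one rational
vector from each $\mathcal S_l$. Interpolate these vectors over $\Q$, and keep the
result if its degree is at most $D$. This produces exactly $\G$.
\end{proof}

\section{Robust CRT for Multiple Integers}

\noindent We now assemble the algorithm. It first recovers the polynomials $f_i$
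of Theorem~\ref{lift} exactly up to additive constants, and then estimates those
constants.

\subsection{Reduction to an Error-Free Problem}

Put $g_i=\nabla f_i$. The error in \eqref{lifted} is constant on each block, so
\begin{equation}\label{clean}
\nabla y_{l,\sigma_l(i)}=g_i|_{J_l}.
\end{equation}
Take $\mathcal S_l=\{\nabla y_{lj}:1\le j\le N\}$, and let $\G\subset U$ be as in
Section V, over $\Q$. We say that the observation $(l,j)$ \emph{matches} $g$ if
$\nabla y_{lj}=g|_{J_l}$.

\begin{lm}\label{mult}
The numbers $N_g=\#\{i:g_i=g\}$, $g\in\G$, can be computed in polynomial time.
\end{lm}
\begin{proof}
Compute $\G$ by Theorem~\ref{list}. By \eqref{clean}, it contains every $g_i$, and
\begin{equation}\label{system}
\sum_{g\in\G:\ g|_{J_l}=y}N_g=\#\{j:\nabla y_{lj}=y\}
\qquad\text{for all $l$ and all }y\in\mathcal S_l .
\end{equation}
By Lemma~\ref{space} and Theorem~\ref{unique}, the rational solutions of
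\eqref{system} form a point or a line. In the second case, choose a coordinate
that is not constant on the line and try the values $0,1,\dots,N$. This finds all
nonnegative integer solutions. Each has total $N$, so the difference of two of
them is supported on at most $2N<2^{k+1}$ points. By Theorem~\ref{unique}, that
difference is zero.
\end{proof}

\subsection{Error Control}

Let $\G_0=\{g:N_g>0\}$. For $g\in\G_0$, let $F_g$ be the polynomial with
$\nabla F_g=g$ and $F_g(\tau)=0$. Then $f_i=X_i+F_{g_i}$. If $(l,j)$ matches $g$,
the function $y_{lj}-F_g$ is constant on $I_l$. Denote its value by $x_{lj}(g)$.
By \eqref{lifted},
\begin{equation}\label{read}
x_{l,\sigma_l(i)}(g_i)=X_i+e_{il}.
\end{equation}
An observation may match several polynomials, so \eqref{read} does not yet
identify the integers. We resolve this ambiguity by linear programming.

A \emph{candidate} is a pair $(g,x)\in\G_0\times\Z$ such that $x=x_{1j}(g)$ and
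$x\equiv z_{1j}\pmod{m_1}$ for some observation $(1,j)$ matching $g$. It is
\emph{adjacent} to $(l,j)$ if
\[
(l,j)\text{ matches }g,\qquad|x-x_{lj}(g)|\le2\delta,\qquad
d_{m_l}(x,z_{lj})\le2\delta .
\]
Nonnegative masses $\nu_g(x)$ on the candidates are \emph{admissible} if two
conditions hold. First, $\sum_x\nu_g(x)=N_g$ for all $g\in\G_0$. Second, for each
$l$, the masses can be split among adjacent observations $(l,j)$ so that each
observation receives mass $1$. With variables for the split masses, this is a
linear program of polynomial size.

\begin{algorithm}[h]
\caption{}
\textbf{Input} The lists $z_{l1},\dots,z_{lN}$, $l=1,\dots,L$, and the bound
$\delta$.\\
Step-1. Compute the vectors $y_{lj}$ of Theorem~\ref{lift}.\\
Step-2. Compute $\G$ from the vectors $\nabla y_{lj}$ by Theorem~\ref{list}.\\
Step-3. Compute the multiplicities $N_g$ by Lemma~\ref{mult}.\\
Step-4. Find admissible masses $\nu_g$ by linear programming.\\
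Step-5. Put $q_g(y)=\min\{x:\nu_g((-\infty,x])\ge y\}$ for $0<y\le N_g$.\\
\textbf{Output} The $N$ integers $q_g(h-\frac12)$, for $g\in\G_0$ and
$h=1,\dots,N_g$.
\end{algorithm}

\begin{thm}\label{main}
Let $m_l=\Gamma M_l$, with $M_l$ as in Definition~\ref{moduli}, and let
\[
K=\Gamma P^{(1-\varepsilon)/(\lfloor\log_2N\rfloor+1)},\qquad0\le\delta\le\Gamma T .
\]
For all integers $X_1,\dots,X_N\in[0,K)$ and all lists satisfying \eqref{model},
Algorithm 1 runs in deterministic time polynomial in $N$, $L$, $1/\varepsilon$,
$\log T$ and $\log\Gamma$. Its outputs can be labelled
$\widetilde X_1,\dots,\widetilde X_N$ so that
\begin{equation}\label{mean}
\frac1N\sum_{i=1}^N|\widetilde X_i-X_i|\le\frac{17\delta}{\varepsilon}.
\end{equation}
If moreover $d_{m_l}(X_i,X_{i'})>4\delta$ for all $l$ and all $i\ne i'$, then
$\max_i|\widetilde X_i-X_i|\le\delta$.
\end{thm}
\begin{proof}
By Lemma~\ref{size}, Theorem~\ref{lift} applies. Put $X_i'=X_i+e_{i1}$, and let
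$\mu_g$ place a unit mass at $X_i'$ for each $i$ with $g_i=g$. By \eqref{read},
$(g_i,X_i')$ is a candidate adjacent to every observation of $X_i$. So $\mu$ is
admissible, and Step-4 succeeds. Each step takes polynomial time.

Since $|\G_0|\le N<2^k$, Lemma~\ref{bl} shows that every random element $Y$ of
$\G_0$ satisfies
\begin{equation}\label{gap}
\frac1L\sum_lH(Y\mid Y\bmod Z_l)\le\theta k=1-\frac\varepsilon2 .
\end{equation}
An \emph{$l$-class} is a maximal subset of $\G_0$ whose members have the same
restriction to $J_l$.

\textbf{Mean error.} Put
\[
\Phi_g(x)=(\nu_g-\mu_g)((-\infty,x]),\qquad w_g=\int|\Phi_g(x)|\,dx,\qquad
w=\sum_gw_g .
\]
Fix $l$, a node $a\in I_l$ and an $l$-class $c$, and put $N_c=\sum_{g\in c}N_g$.
Translate each $\nu_g$, $g\in c$, by $F_g(a)$, and add the results. By
admissibility, moves of length at most $2\delta$ turn this measure into unit
masses at the $N_c$ points $y_{lj}(a)$ for which $(l,j)$ matches the class. The
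same is true for $\mu$. Moving a unit mass by $r$ changes the distribution
function by $r$ in $L^1$. Therefore
\[
2\max_{g\in c}w_g-\sum_{g\in c}w_g
\le\int\Bigl|\sum_{g\in c}\Phi_g(x-F_g(a))\Bigr|dx\le4\delta N_c .
\]

Suppose that $w>0$, and let $Y=g$ with probability $w_g/w$. A distribution with
largest probability $p$ has entropy at least $1$ if $p\le1/2$, and at least
$2(1-p)$ otherwise. In both cases the entropy is at least $1-\max\{0,2p-1\}$.
Applying this within each $l$-class, and using $\sum_cN_c=N$, gives
\[
H(Y\mid Y\bmod Z_l)\ge1-\frac{4\delta N}{w}.
\]
Comparison with \eqref{gap} yields $w\le8\delta N/\varepsilon$. This bound also
holds if $w=0$.

Let $x_1\le\dots\le x_{N_g}$ be the positions of the unit masses of $\mu_g$.
Computing the area between the two distribution functions horizontally gives
\[
w_g=\sum_{h=1}^{N_g}\int_{h-1}^h|q_g(y)-x_h|\,dy
\ge\frac12\sum_{h=1}^{N_g}|q_g(h-\tfrac12)-x_h| .
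\]
The inequality holds because $q_g$ is monotone, so on one half of each interval
the integrand is at least its value at the midpoint. With the corresponding
labelling,
\[
\sum_i|\widetilde X_i-X_i|\le2w+N\delta\le17N\delta/\varepsilon .
\]

\textbf{Maximal error.} Assume the separation condition. We show that $\nu=\mu$,
so that the outputs are the integers $X_i'$. Suppose instead that
$\G'=\{g:\nu_g\ne\mu_g\}$ is nonempty. Apply \eqref{gap} with $Y$ uniform on
$\G'$. Some conditional entropy is less than $1$, so some $l$-class contains
exactly one member $g$ of $\G'$.

For $i'\ne i$, the integer $X_i'$ is at distance more than $2\delta$ modulo $m_l$
from the observation of $X_{i'}$. So, at $l$, the candidate $(g_i,X_i')$ is
adjacent only to the observation of $X_i$. The other members of the class of $g$
lie outside $\G'$, and hence they fill exactly their own observations. It follows
that $\nu_g$ sends mass $1$ to the observation of each $X_i$ with $g_i=g$.

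Let $(g,x)$ send positive mass to such an observation. By \eqref{read},
$|x-X_i|\le3\delta$. As $(g,x)$ is a candidate,
$x\equiv X_{i'}+e_{i'1}\pmod{m_1}$ for some $i'$. Then
$d_{m_1}(X_i,X_{i'})\le4\delta$, which forces $i'=i$. Now
$x\equiv X_i'\pmod{m_1}$ and $|x-X_i'|\le4\delta<m_1$, so $x=X_i'$. Thus
$\nu_g=\mu_g$, a contradiction.
\end{proof}

Near the exponent $1/N$ of \cite{source}, no separation is needed.

\begin{cor}
For the same moduli, $\delta\le\Gamma T$ and $K=\Gamma P^{(1-\varepsilon)/N}$, any
$N$ integers in $[0,K)$ can be recovered in deterministic polynomial time with
$\max_i|\widetilde X_i-X_i|\le\delta$.
\end{cor}
\begin{proof}
Use $\theta=(1-\varepsilon/2)/N$ in \eqref{param}. The proof of Lemma~\ref{size}
holds with $N$ in place of $k$. Steps 1--3 remain valid, since $\theta<1/k$ still
holds. By the design property for a line, two distinct members of $\G_0$ agree on
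fewer than $L/N$ of the sets $J_l$. Hence each $g\in\G_0$ is alone in its
$l$-class for some $l$. For this $l$, output $x_{lj}(g)$ for all observations
$(l,j)$ matching $g$. By \eqref{read}, these are the numbers $X_i+e_{il}$ with
$g_i=g$.
\end{proof}

\subsection{Limit of the Dynamic Range}

The converse is the classical even--odd subset-sum construction, familiar from the
Prouhet--Tarry--Escott problem and from switching components in discrete
tomography.

\begin{lm}\label{limit}
For any moduli $\Gamma M_l$, if $K>k\Gamma P^{1/k}\max_lM_l$, then two different
multisets of $N$ integers in $[0,K)$ have the same multiset of residues for every
modulus.
\end{lm}
\begin{proof}
Start with $Q_1=\dots=Q_k=1$, and multiply each $M_l$ in turn into the smallest
$Q_j$. The smallest $Q_j$ never exceeds $P^{1/k}$, so in the end
$Q_j\le P^{1/k}\max_lM_l$ for all $j$. Form the sums $\Gamma\sum_{j\in A}Q_j$ over
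subsets $A\subset\{1,\dots,k\}$ of even size, and separately over those of odd
size. Both multisets have $2^{k-1}\le N$ elements, and only the first contains
$0$. If $M_l$ divides $Q_j$, adding or removing $j$ is a bijection between them
that preserves residues modulo $m_l$. Pad both with the same integers.
\end{proof}

\begin{rmk}
If $M_L\le2M_1$, then $\max_lM_l\le2P^{1/L}$. So even for $\delta=0$, no algorithm
has a range above $2k\Gamma P^{1/k+1/L}$. As $\varepsilon\to0$ and $L\to\infty$,
Theorem~\ref{main} approaches this exponent. Thus, when the moduli may be chosen,
requiring polynomial time does not lower the supremum of the exponent.
\end{rmk}

\textbf{Example.} Let $N=L=1000$ and $\varepsilon=1/10$, so that $k=10$, and take
the moduli of Definition~\ref{moduli}. For integers not confined to a narrow band,
the ranges in \cite{source} and \cite{xzx} are of order $\Gamma M_1$, with errors
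below $\Gamma/4000$ and $\Gamma/4$ respectively. Theorem~\ref{main} gives a range
of at least $\Gamma M_1^{90}$, with mean error at most $170\delta$ for every
$\delta\le\Gamma T$. By Lemma~\ref{limit}, no range above $10\Gamma M_L^{101}$ is
possible.

\section{Conclusion}

\noindent For explicit moduli of polynomial bit length, and residues counted with
multiplicity, the exponent of the dynamic range in the polynomial-time robust CRT
for $N$ integers rises from $1/N$ to
$(1-\varepsilon)/(\lfloor\log_2N\rfloor+1)$. For moduli of comparable size, this
is optimal as $\varepsilon\to0$ and $L\to\infty$. The error tolerance no longer
decreases with $N$, and the mean reconstruction error is $O(\delta/\varepsilon)$.
We do not know whether the same range can be decoded in polynomial time with
moduli whose values, rather than bit lengths, are polynomial in $N$ and $\log K$.

\end{document}
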